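# Layers for Bits: Universal Quantization and Tight Precision–Depth Tradeoffs in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization is known to cost a one-layer Transformer some of its expressive power. We prove that a deeper model can always win this power back. For every fixed $t$, every $L$-layer softmax Transformer on $n$ tokens, with depth, width and bit length $n^{o(1)}$, is simulated by a Transformer with **ternary weights and one-bit states** that has $O(tL)$ layers and width $n^{1/t+o(1)}$. The simulation is deterministic, holds on every input and uses no additional tokens. Its only wide numbers are the $O(\log n)$-bit accumulators inside each operation.

We also prove that extra layers are necessary. One attention head with logarithmic precision evaluates a decision list given in its context. A $p$-bit decoder of width $W\ge\log^3 n$ that tolerates last-place errors in its softmax needs $\Theta(1+\log n/(p+\log W))$ layers for the same task. The bound is unconditional and tight up to a constant factor.

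The simulation rests on modular hashing and Chinese remaindering. The lower bound combines the switching lemma with round elimination.

## 1 Introduction

Transformers (Vaswani et al., 2017) are expensive to store and to run, so deployed models are usually compressed. A standard method is to spend fewer bits on each number.

**Quantization.** A quantized Transformer stores its weights and activations as short integers. The hardware multiplies these integers, adds the products in a wider accumulator, and rounds the result. We study whether the expressive power lost in this way can be recovered. Can a low-precision Transformer, given new weights and a modest increase in size, do everything that a high-precision one can? If so, should the increase go into width or into depth?

**Prior Empirical Work.** The evidence points both ways. Quantizing a trained model to four bits can destroy its accuracy (Yao et al., 2022). On the other hand, useful models have been trained with ternary weights (Ma et al., 2024) and with one-bit queries and keys (Xiao et al., 2026).

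**Prior Theory on Precision.** Our starting point is the work of Chakrabarti, Pitassi and Alman (2026). They give an equality task that a one-layer, one-head Transformer solves with $p$ bits but not with $p-1$, and they leave multi-layer tradeoffs open. Their lower bound constrains the product of precision and width, so it does not show that one bit is worth more than one extra coordinate.

Results for deep models are coarser. Constant-depth Transformers with logarithmic or polynomial precision lie in $\mathsf{TC}^0$ (Merrill and Sabharwal, 2023; Chiang, 2025). If every partial sum is rounded to constant precision, they lie in $\mathsf{AC}^0$ (Li et al., 2024). With polynomially many padding tokens these inclusions become equalities, and precision beyond logarithmic adds nothing (Svete et al., 2026). Low-precision Transformers can also simulate Turing machines by generating a chain of thought (Brösamle and Eckstein, 2026).

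For feed-forward networks, depth is known to substitute for precision (Goldmann, Håstad and Razborov, 1992; Ou et al., 2024; see also Soltanalian, 2026). These simulations do not carry over to attention. A head computes $n^2$ scores, while a layer of width $n^{o(1)}$ has only $n^{1+o(1)}$ neurons, too few to recompute the scores digit by digit. The direct approaches therefore cost polynomial width, polynomially many extra tokens, or width exponential in the number of bits removed.

**Decision Lists.** Our hard task is equality testing with wildcards and recency. The context is a list of rules, each consisting of a pattern over $\{0,1,*\}$ and a label. The last token is a bit string, and the model must return the label of the most recent rule that the string matches. This is the evaluation of a decision list (Rivest, 1987). Decision lists are a classical source of functions that require large weights (Beigel, 1994).

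**Multi-Layer Transformer Limitations.** Chen, Peng and Wu (2024) proved polynomial lower bounds for decoders of any constant depth. They also showed that such bounds for general encoders would be a breakthrough in circuit complexity. Their bounds again depend on precision only through its product with width. Separating the two resources requires an argument that sees more than the number of bits in a token.

### 1.1 Main Results

The *width* of a Transformer bounds its number of heads and all of its dimensions. A Transformer is *binary* if its states are bits and its weights, queries, keys and values lie in $\{-1,0,1\}$.

**Theorem 1.1 (Informal).** *Consider an encoder or decoder on $n$ tokens with $L$ layers, width $w$, and real weights of absolute value at most $2^P$. Let $M=LwP\log n$. For every $t\ge1$, its outputs are computed to $P$ bits on all inputs by*

1. *a binary Transformer with $O(tL)$ layers and width $n^{1/t}M^{O(t)}$;*
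2. *an $O(\log(nM))$-bit Transformer with $O(t^2L)$ layers and width $n^{1/t}M^{O(1)}$.*

Hence every task solved in constant depth with $wP=n^{o(1)}$ is solved by binary Transformers of constant depth and width $n^\varepsilon$, for every $\varepsilon>0$. Taking $t=\lceil\log n\rceil$ in the second part shows that, up to polylogarithmic factors in size, logarithmic precision is as powerful as polylogarithmic precision, even without padding.

**Theorem 1.2 (Informal).** *One head with $\log n+O(1)$ bits and width $O(\log n)$ evaluates decision lists of $n$ rules. For all $p\ge1$ and $W\ge\log^3n$, among $p$-bit decoders of width $W$ that tolerate last-place errors in softmax,*

1. *every decoder that evaluates decision lists has $\Omega(\log n/(p+\log W))$ layers;*
2. *some decoder with $O(1+\log n/(p+\log W))$ layers evaluates them.*

On this task, up to constant factors, precision and depth enter through their product, while one bit of precision is worth a doubling of the width. In particular, constant depth and $o(\log n)$ bits force polynomial width.

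We follow hardware practice and round the result of each operation, whereas Chakrabarti et al. round every partial sum. Our tradeoff holds at every depth and width, but it is tight up to a constant factor and not to a single bit. The constants in our simulation are far from practical.

## 2 Technique Overview

**Models.** A *real Transformer of magnitude $P$* uses exact arithmetic, with weights and embeddings bounded by $2^P$. A *$p$-bit Transformer* has integer states, queries, keys and values of absolute value less than $2^p$. It has *tolerance* $\eta$ if each attention output may be wrong by an $\eta$ fraction of the largest representable value. It computes a function only if it is correct under all such errors. Tolerance $2^{-p}$ corresponds to about one unit in the last place. Appendix A gives the definitions.

**Lower Bounds.** A low-precision head has few possible scores, so it learns only a short histogram of the context. If each context token depended on just one rule, this histogram would be additive, and communication complexity would limit its usefulness. The difficulty is that the context tokens have many layers in which to reorganize the rules. We hide the matching rules among random ones so that no context token depends on two of them.

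**Upper Bounds.** A binary head can count the keys that satisfy a few congruences with small moduli. We compute a high-precision softmax from such counts alone. No score is ever formed for an individual query–key pair.

### 2.1 Universal Quantization: Theorem 1.1

**Theorem 2.1 (Universal Quantization).** *Let $\mathsf{Tf}$ be a real Transformer with $n\ge4$ tokens, $L$ layers, width $w$ and magnitude $P\geq 1$. Let $M=LwP\log n$. For every integer $t\ge1$ there exist*

1. *a binary Transformer with $O(tL)$ layers and width $n^{1/t}M^{O(t)}$, and*
2. *a Transformer that is binary except for $O(\log(nM))$-bit queries, with $O(t^2L)$ layers and width $n^{1/t}M^{O(1)}$,*

*with the following property. Each has the same tokens and mask as $\mathsf{Tf}$ and tolerance $1/(100n)$. In every run, it writes at every token the binary expansion of a vector within $2^{-P}$ of the output of $\mathsf{Tf}$ at that token.*

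Here softmax is evaluated to $\log n+O(1)$ bits before its result is cut to one bit. If the original model can work with a coarse softmax, so can the binary one.

**Theorem 2.2 (Quantization with a Coarse Softmax).** *Let $\mathsf{Tf}$ be a standard $P$-bit Transformer (Definition A.2) with $L$ layers, width $w$ and tolerance $\eta\in[2^{-P},1]$. For every $t\ge1$ there is a binary Transformer with $O(tL)$ layers, width $n^{1/t}M^{O(t)}\eta^{-O(1)}$ and tolerance $\eta/2500$, each run of which outputs the result of some run of $\mathsf{Tf}$.*

Both theorems come from simulating one head.

**Lemma 2.3 (One Head).** *Suppose each token stores, in binary, a query, a key and a value of dimension at most $w$, whose entries are multiples of $2^{-\lambda}$ of absolute value less than $2^\lambda$. Let $m=C\lceil w\lambda+\log n\rceil$ for a large constant $C$, and let $B,u$ be positive integers with $B^u>n$. A binary Transformer with $O(u)$ layers computes the softmax output at every token*

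1. *within $2^{-\lambda}$, using width $(Bm^u)^{O(1)}$ and tolerance $1/(100n)$;*
2. *within $\eta V/2$, using width $(Bm^u/\eta)^{O(1)}$ and tolerance $\eta/2500$, for any $\eta\in[2^{-\lambda},1]$ and any bound $V\in[1,2^\lambda]$ on the values.*

*Proof overview.* Each token first finds its largest score, up to a small additive error. Reading that score digit by digit would take too many layers when scores are long. Instead, the token keeps a superset of the keys that might beat its current lower bound. Counts modulo small primes reveal a better lower bound and shrink the superset by a factor $B$. After $u$ rounds the superset is empty.

Only keys with nearly maximal scores matter, and on those the exponential is close to a polynomial. The numerator and denominator of softmax thus become sums of integer polynomials. Modulo a small prime, such a sum depends only on a histogram of residues. Chinese remaindering recovers both sums. ∎

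The conversion of thresholds into equations, and of congruences into equations with small coefficients, comes from work on threshold circuits (Hansen and Podolskii, 2010; Chen, 2018). Chen's randomized weight reduction has an overhead of the same shape as ours. Deterministic frequency estimation from residues is due to Ganguly and Majumder (2007). Polynomial approximation of attention follows Alman and Song (2023), and the restriction to nearly maximal scores follows Gupta et al. (2025). The proofs are in Appendix B.

### 2.2 Tight Tradeoff for Decision Lists: Theorem 1.2

Let $\nu=\lceil\log n\rceil$ and let $C$ be a sufficiently large constant. In the task $\mathsf{DL}_n$, token $j\in[n]$ is a rule consisting of a pattern in $\{0,1,*\}^{C\nu}$ and a label in $\{0,1\}$. Token $n+1$ is a string $x\in\{0,1\}^{C\nu}$. A rule *matches* if $x$ agrees with its pattern outside the stars. The last token must output the label of the last matching rule, or $0$ if there is none.

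**Theorem 2.4 (Tight Tradeoff).** *Let $n$ be large, $p\ge1$, $W\ge\log^3n$ and $1/(2^pW)\le\eta\le1/2$. The least depth of a $p$-bit decoder of width $W$ and tolerance $\eta$ that computes $\mathsf{DL}_n$ is*
$$\Theta\!\left(1+\frac{\log n}{p+\log W}\right).$$

The theorem follows from two lemmas. The lower bound allows arbitrary embeddings and arbitrary functions in place of the MLPs.

**Lemma 2.5 (Lower Bound).** *There is a constant $c>0$ such that, for large $n$, every $p$-bit decoder of depth $D\geq 1$, width $W$ and tolerance $\eta\in(0,1]$ that computes $\mathsf{DL}_n$ satisfies*
$$D\,\big(p+\log(W/\eta)+\log\log n\big)\ge c\log n .$$

**Lemma 2.6 (Upper Bound).** *With tolerance $1/2$, one head with $\lceil\log(n+2)\rceil$ bits and width $O(\log n)$ computes $\mathsf{DL}_n$. So does a $p$-bit decoder of width $W\ge\log^3n$ and depth $O(1+\log n/(p+\log W))$.*

*Proof overview for Lemma 2.5.* Because the model tolerates small errors, we may replace each softmax at a rule token by an average of random samples. The rule tokens are then computed by a bounded-depth Boolean circuit, as for hard attention (Hao et al., 2022). By the switching lemma, few pairs of random rules jointly influence any token.

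We plant rules that match $x$ but look nearly independent in pairs. A combinatorial argument then shows that each rule token depends on at most one planted rule. The idea of passing from small planted pieces to the whole planted structure comes from Rossman's (2008) lower bound for clique. The histograms read by the last token are now additive, and round elimination finishes the proof. ∎

Applied to the head in Lemma 2.6, Theorem 2.2 gives a binary decoder with constant tolerance, width $n^{1/t+o(1)}$ and $O(t)$ layers. Lemma 2.5 shows that every such decoder needs $\Omega(t)$ layers. **The depth overhead of Theorem 2.2 is therefore optimal for decoders.** The proofs are in Appendix C.

## 3 Conclusion

The expressive power lost to quantization can be recovered in a single forward pass, even with one-bit states. The price is a constant factor in depth and an arbitrarily small polynomial in width. For decoders with a coarse softmax, decision lists show that this price must be paid.

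Two questions remain. We prove the overhead of Theorem 2.1(1), which uses a more accurate softmax, optimal only among simulations that do not mix information between keys (Remark C.2). We also do not know whether polylogarithmic width and depth suffice with one-bit queries, as they do with logarithmic queries.

## A Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are binary, errors are measured in the maximum norm, and all hidden constants are absolute. Let $\mathrm{step}(x)=\mathbf 1[x>0]$, and let $\mathrm{sign}$ take values in $\{-1,0,1\}$. Both act coordinatewise.

### A.1 Transformers

The set $J(i)$ of tokens *visible* to token $i$ contains all tokens in an encoder, and equals $[i]$ in a decoder. A head with scale $\beta>0$ computes
$$SA_i=\frac{\sum_{j\in J(i)}e^{\beta\langle q_i,k_j\rangle}v_j}{\sum_{j\in J(i)}e^{\beta\langle q_i,k_j\rangle}} .$$
The initial state of a token is its *embedding*, an arbitrary function of its symbol and position.

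**Definition A.1 (Real Transformer).** Each head has $\beta=1$, $q_i=W^Qx_i$, $k_i=W^Kx_i$ and $v_i=W^Vx_i$, where $x_i$ is the state of token $i$. A layer performs
$$x_i\leftarrow x_i+\sum_{\text{heads}}W^O SA_i,\qquad x_i\leftarrow x_i+W_2\,\mathrm{ReLU}(W_1x_i+b_1)+b_2 .$$
The Transformer has magnitude $P$ if all weights, biases and embedding entries lie in $[-2^P,2^P]$. Its outputs are the final states.

**Definition A.2 ($p$-Bit Transformer).** States, queries, keys and values are integer vectors with entries in $[-V,V]$, where $V=2^p-1$. The queries, keys and values of a token are arbitrary functions of its state. With tolerance $\eta$, a head may return any vector $\widetilde{SA}_i$ within $\eta V$ of $SA_i$. The next state is an arbitrary function of the current state and the returned vectors. A *run* is an execution with any permitted returns. The Transformer *computes* $f$ if, in every run, a designated coordinate of the last token's final state equals $f$ of the input.

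The Transformer is *standard* if its scales are at most $2^p$ and its token-wise maps are given by majority circuits of constant depth and polynomial size. By Fact A.4, this includes linear maps with $p$-bit weights, ReLU and rounding.

**Definition A.3 (Binary Transformer).** This is the following kind of $1$-bit Transformer. States are vectors over $\{0,1\}$, all matrices have entries in $\{-1,0,1\}$, and $\beta=\ln2$. Queries are $q_i=\mathrm{sign}(W^Qx_i)$, and likewise for keys and values. A layer performs
$$x_i\leftarrow \mathrm{step}\Big(x_i+\sum_{\text{heads}}W^O\,\mathrm{step}(\widetilde{SA}_i)\Big),\qquad x_i\leftarrow \mathrm{step}\big(x_i+W_2\,\mathrm{step}(W_1x_i)\big).$$
In the variant with *$p$-bit queries*, $q_i=W^Qx_i$, and both $W^Q$ and $q_i$ have $p$-bit integer entries.

### A.2 Circuit Complexity

**Fact A.4** (see Hesse, Allender and Barrington, 2002). Comparison, iterated addition, iterated multiplication, division with remainder, and reconstruction of an integer from its residues modulo small primes all have constant-depth, polynomial-size circuits of majority and negation gates.

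A computation is *local* if each token applies such a circuit to its own state. A binary Transformer performs it in $O(1)$ layers and polynomial width. Each gate is written into a fresh coordinate that starts at zero, and coordinates fixed to one supply the thresholds. We never reuse coordinates. This multiplies the width by the depth, which all our bounds absorb.

A *$q$-random restriction* leaves each variable free with probability $q$ and otherwise sets it to a random bit.

**Fact A.5 (Switching Lemma;** Håstad, 1986; see Beame, 1994**).** For an absolute constant $C_1\geq 1$, a DNF or CNF of width $\lambda$ has decision-tree depth at least $h$ after a $q$-random restriction with probability at most $(C_1q\lambda)^h$.

We use the following consequence. For an AND/OR/NOT circuit of depth $d$ and size $Z$, and any integer $\lambda\ge1$,
$$\Pr[\text{the restricted function depends on at least two variables}]\le Z2^{-\lambda}+q^2(2C_1\lambda)^{2d+2}. \tag{1}$$
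To see this, apply $d$ successive restrictions with parameter $q_0=1/(2C_1\lambda)$. Except with probability $Z2^{-\lambda}$, every gate, level by level, becomes a decision tree of depth at most $\lambda$. Then apply Fact A.5 to the output with parameter $q/q_0^d$ and $h=2$. If $q>q_0^d$, the bound is trivial.

## B Proofs of Universal Quantization

Each token $j$ holds a string $z_j\in\{0,1\}^m$, where $m\ge\log n\geq 2$. We fix $B$ and $u$ with $B^u>n$. We describe the work of one token $i$, and all tokens do the same in parallel. Counts always range over $J(i)$.

### B.1 Counting with Binary Heads

A *test* is a conjunction of at most $g$ congruences $\langle c,z\rangle\equiv a\pmod r$, with integer coefficients and moduli $r\le R$. Token $i$ holds the test. Its *count* $N$ is the number of visible $j$ for which $z_j$ passes.

**Lemma B.1 (Counting).** *A binary Transformer can compute*

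1. *an integer in $[(1-25\eta)N,(1+25\eta)N]$, using $O(1)$ layers, width $(Rm^g/\eta)^{O(1)}$ and tolerance $\eta$, for any $\eta\le1/100$;*
2. *$N$ exactly, using $O(u)$ layers, width $u(BRm^g)^{O(1)}$ and tolerance $1/(100n)$.*

*With $O(\log(gmR))$-bit queries, $R$ can be replaced by $\log R$ in both widths.*

*Proof.* **From congruences to scores.** Reduce $c$ and $a$ to $[0,r)$. The congruence holds exactly when $\langle c,z\rangle=a+hr$ for some $h\in\{0,\dots,m-1\}$. So the test is a disjoint union of at most $m^g$ systems of linear equations, and we count each system separately.

For one system, let $F(z)$ be the sum of the squared residuals. It is a quadratic polynomial with integer coefficients of size $(gmR)^{O(1)}$. It vanishes on solutions and is at least $1$ elsewhere.

Any score $\sum_f a_f\phi_f(j)$ can be realized by a binary head, where the $a_f$ are integers known to token $i$ and the $\phi_f(j)$ are bits known to token $j$. The query lists each $a_f$ in signed unary, and the key repeats each $\phi_f(j)$ as often as needed. With longer queries, $W^Q$ assembles $a_f$ from its binary digits instead.

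**Reference tokens.** Let $K=\lceil\log n\rceil+3$, and call the first $K$ tokens *references*. The embedding includes $\min(j,K+1)$. Each token copies $z_\kappa$ from every visible reference $\kappa$, using a head with score $K\cdot\mathbf 1[j=\kappa]$ and value $2z_j-1$. Every coordinate of this head has the correct sign and absolute value at least $7/9$.

The references are then tested locally. A token that sees only references is finished. Any other token sees all $K$ of them, and from now on $N$ counts only the remaining solutions.

**One comparison.** For an integer $\tau\in[0,2n]$, write $\tau+\frac12=\sum_{\kappa=1}^K\tau_\kappa2^{\kappa-2}$ with bits $\tau_\kappa$. Use the following head.

| Token | Score | Value |
|---|---|---|
| $j>K$ | $-K\,F(z_j)$ | $+1$ |
| reference $\kappa$ with $\tau_\kappa=1$ | $\kappa-2$ | $-1$ |
| reference $\kappa$ with $\tau_\kappa=0$ | $-K$ | $-1$ |

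Tokens with score at most $-K$ have total weight at most $n2^{-K}\le1/8$. The head therefore computes
$$\frac{N-\tau-\frac12+e_1}{N+\tau+\frac12+e_2},\qquad |e_1|\le e_2\le\frac18 .$$
This is positive exactly when $N>\tau$. The numerator has absolute value at least $\frac3{16}(|N-\tau|+1)$, and the denominator is at most $3\max(N,\tau,1)$. So the head answers "is $N>\tau$?" wrongly only if
$$|N-\tau|+1\le16\eta\max(N,\tau,1). \tag{2}$$

**Wrapping up.** For part 2, inequality (2) never holds. Then $u$ rounds of $B$ comparisons determine the base-$B$ digits of $N$.

For part 1, ask in parallel about $\tau=0$ and all $\tau=\lfloor(1+\eta)^h\rfloor\le2n$. Return the least $\tau$ answered "no". If $N=0$, this returns $0$. Otherwise, by (2), every $\tau<(1-16\eta)N$ is answered "yes". Let $y$ be the least power of $1+\eta$ with $y\ge N/(1-16\eta)$. Then $\tau=\lfloor y\rfloor$ satisfies $\tau\ge N$ and $\tau+1-N>16\eta\tau$, so it is answered "no". Finally, $y\le(1+25\eta)N$. ∎

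Taking $\eta=1/100$ in part 1 and doubling the result gives a *rough count*, an integer in $[N,3N]$.

### B.2 Finding the Largest Score

Suppose token $i$ holds a nonnegative integer vector $c$ whose entries sum to less than $2^m$. Put $\sigma_j=\langle c,z_j\rangle$.

Let $\mathcal P$ be the set of the first $12m^3B$ primes, and let $\mathcal P_0$ consist of the first $m$. These primes have size $(Bm)^{O(1)}$. Put $\delta=m/|\mathcal P|=1/(12m^2B)$. Two distinct integers in $[0,2^m)$ are congruent modulo fewer than $m$ primes. They are therefore congruent modulo at most a $\delta$ fraction of $\mathcal P$, and they differ modulo some prime in $\mathcal P_0$.

**Lemma B.2 (Maximum).** *A binary Transformer with $O(u)$ layers, width $(Bm^u)^{O(1)}$ and tolerance $1/100$ computes $\max_{j\in J(i)}\sigma_j$.*

*Proof.* **Cells.** For $0\le b\le m$, let $\sigma^b_j=\langle\lfloor c/2^b\rfloor,z_j\rangle$. Then
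$$2^b\sigma_j^b\le\sigma_j,\qquad \sigma_j^b\le2\sigma_j^{b+1}+m\ \ (b<m),\qquad\sigma^m_j=0 .$$
For an integer $a\in[0,2^m)$, the *cell* $(b,a)$ is the set of visible $j$ with $\sigma_j^b=a$. The *bucket* $(b,r,a)$ is the set of visible $j$ with $\sigma^b_j\equiv a\pmod r$.

For an integer $\theta\ge0$, the *cover* of $\theta$ consists of the at most $m^2$ cells with
$$0\le b<m,\qquad\lfloor\theta/2^b\rfloor<a\le\lfloor\theta/2^b\rfloor+m .$$
Its union is exactly $\{j:\sigma_j>\theta\}$. Indeed, each cell of the cover has $2^ba>\theta$. Conversely, if $\sigma_j>\theta$, take the largest $b$ with $2^b\sigma_j^b>\theta$. Then $b<m$ and $2\sigma_j^{b+1}\le\lfloor\theta/2^b\rfloor$, so the cell $(b,\sigma_j^b)$ belongs to the cover.

**Invariant.** After $\ell$ rounds, the token holds an integer $\theta$ and a list of at most $m^{2\ell}$ tests, each with $\ell$ congruences. Let the *weight* $\omega_j$ be the number of listed tests that $z_j$ passes. We maintain
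$$0\le\theta\le\max_j\sigma_j,\qquad \omega_j\ge1\text{ whenever }\sigma_j>\theta,\qquad\sum_j\omega_j\le N_\ell:=n/B^\ell .$$
Initially $\theta=0$ and the list contains only the empty test. After $u$ rounds the total weight is less than $1$. All weights then vanish, so $\theta$ is the maximum.

**Finding heavy cells.** By summing rough counts over the list, the token estimates the weight of every bucket with $r\in\mathcal P$ and of every intersection of two such buckets. Each estimate is between one and three times the true weight.

By averaging, every cell $(b,a)$ has a *good* prime $r\in\mathcal P$, for which the bucket $(b,r,a)$ has weight at most $\delta N_\ell$ outside the cell. Call the cell *heavy* if the estimate for $(b,r,a)$ exceeds $12\delta N_\ell$ for every $r\in\mathcal P$. Using a good prime, we see that a heavy cell has weight greater than $3\delta N_\ell$. In particular, it is nonempty.

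The heavy cells can be listed locally. For every bucket, and every $r'\in\mathcal P_0$, choose the residue $a'$ for which the intersection with $(b,r',a')$ has the largest estimate. Combine these residues by Chinese remaindering into a number $a$. Keep $(b,a)$ if $a<2^m$ and the cell is heavy.

This finds every heavy cell. Within its good bucket, the correct residue has estimate greater than $3\delta N_\ell$, and every other residue has estimate at most $3\delta N_\ell$.

**Update.** Replace $\theta$ by the maximum of $\theta$ and the numbers $2^ba$ over all heavy cells. Heavy cells are nonempty, so $\theta\le\max_j\sigma_j$ still holds.

No cell in the cover of the new $\theta$ is heavy, since each has $2^ba>\theta$. For each of these cells, the token can therefore choose a bucket that contains it and has weight at most $12\delta N_\ell$. The new list consists of all conjunctions of an old test with a chosen bucket.

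Every $j$ with $\sigma_j>\theta$ keeps positive weight, and the total weight is at most $12m^2\delta N_\ell=N_{\ell+1}$. Each round uses $(Bm^u)^{O(1)}$ rough counts in parallel, with at most $u+2$ congruences each, followed by a local computation. ∎

**Lemma B.3 (Isolating a Level).** *Given $a\in[0,2^m)$, the token can find, with the same resources, primes $r_1,\dots,r_u\in\mathcal P$ such that a visible $j$ has $\sigma_j=a$ exactly when $\sigma_j\equiv a$ modulo all of them.*

*Proof.* Choose one prime per round. Let $E$ be the set of *false positives*, the visible $j$ that pass the current congruences but have $\sigma_j\ne a$. For $r\in\mathcal P$, let $E_r$ be the part of $E$ with $\sigma_j\equiv a\pmod r$. Some $r$ has $|E_r|\le\delta|E|$.

To estimate $|E_r|$, add to the current test the congruences $\sigma_j\equiv a\pmod r$ and $\sigma_j\equiv a'\pmod{r'}$. Sum the rough counts over all $r'\in\mathcal P_0$ and all residues $a'\not\equiv a\pmod{r'}$. Each member of $E_r$ passes between $1$ and $m$ of these tests, and no other token passes any. So the sum lies in $[|E_r|,3m|E_r|]$.

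The prime with the smallest sum leaves at most $3m\delta|E|\le|E|/B$ false positives. After $u$ rounds none remain. ∎

### B.3 Proof of Lemma 2.3

**Encoding.** Let $z_j$ contain the bits of $2^\lambda(y+2^\lambda)$, for every entry $y$ of $k_j$ and $v_j$, together with their complements. Pad it to length $m$. The score $\langle q_i,k_j\rangle$ is an affine function of $z_j$, and by using complements we can make its coefficients nonnegative. Softmax ignores a term common to all $j$. So we may take the scores to be $s_j=\langle\alpha,z_j\rangle$, where $\alpha\ge0$ is computed locally from $q_i$ and $2^{2\lambda}\alpha$ is integral.

Put $c=\lfloor\alpha\rfloor$. Its entries sum to less than $2^m$, and $\sigma_j\le s_j\le\sigma_j+m$. Our choice of $m$ also gives $ne^{-2m}\le2^{-2\lambda-4}$.

**The window.** Compute $\theta=\max_j\sigma_j$ by Lemma B.2. The *window* is the set of visible $j$ with $\sigma_j\ge\theta-3m$. Apply Lemma B.3 in parallel to its at most $3m+1$ levels. This expresses the window as a disjoint union of tests with $u$ congruences each. We have $\sum_je^{s_j-\theta}\ge1$, while $e^{s_j-\theta}\le e^{-2m}$ outside the window.

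The coordinates of the value are handled in parallel, so we treat $v_j$ as a scalar.

**Part 1.** Put $y_j=\sum_{h=0}^{30m}(s_j-\theta)^h/h!$ inside the window and $y_j=0$ outside it. Inside the window $|s_j-\theta|\le3m$, so the Taylor remainder is at most $e^{3m}(e/10)^{30m}\le e^{-2m}$. Thus $|y_j-e^{s_j-\theta}|\le e^{-2m}$ for every visible $j$, and $\sum_jy_j\ge1/2$. It follows that
$$\left|\frac{\sum_jy_jv_j}{\sum_jy_j}-SA_i\right|=\frac{\big|\sum_j(y_j-e^{s_j-\theta})(v_j-SA_i)\big|}{\sum_jy_j}\le 2\cdot ne^{-2m}\cdot2^{\lambda+1}\le2^{-\lambda-2}.$$

We compute both sums exactly. The integers $X_j=2^{2\lambda}(s_j-\theta)$ and $Y_j=2^\lambda v_j$ are affine forms in $z_j$, with integer coefficients known to token $i$. Inside the window,
$$(30m)!\,2^{60m\lambda}\,y_j=G(X_j)$$
for a fixed integer polynomial $G$. So we need the sums of $G(X_j)$ and of $G(X_j)Y_j$ over the window. These are integers with $O(m^2)$ bits.

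Modulo a prime $r$, both sums are determined by the number of window tokens with each pair of residues $(X_j\bmod r,\,Y_j\bmod r)$. Each such number is a sum of counts of tests with $u+2$ congruences. Obtain them exactly by Lemma B.1(2), in parallel for the first $O(m^2)$ primes. Chinese remaindering and one division finish the computation locally.

**Part 2.** Let $A=\lceil100m/\eta\rceil$ and $\rho_j=\langle\lfloor A(\alpha-c)\rfloor,z_j\rangle$. Then $\rho_j\in[0,Am]$ and $|s_j-\sigma_j-\rho_j/A|\le\eta/100$. Let $\Delta$ be the power of two in $(\eta V/200,\eta V/100]$, and put $v'_j=\lfloor v_j/\Delta\rfloor$. This is obtained by dropping low-order bits, so it is an integer affine form in $z_j$.

Both $\rho_j$ and $v_j'$ range over known intervals of length $(m/\eta)^{O(1)}$. Fixing either one is therefore a congruence with a modulus of that size. Partition the window by the triple $(\sigma_j,\rho_j,v'_j)$. By Lemma B.1(1) with tolerance $\eta/2500$, estimate the size of each class to relative error $\eta/100$. Read $e^{\sigma_j-\theta+\rho_j/A}$ from a fixed table with the same relative error. Output the resulting weighted average of the numbers $\Delta v_j'$.

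Each weight in the window is distorted by a factor in $1\pm\eta/20$, which moves the average by at most $\eta V/9$. Discarding the other tokens moves it by at most $2Vne^{-2m}\le\eta V/8$. Rounding the values and the quotient costs at most $\eta V/100$ each. The total error is less than $\eta V/2$. ∎

### B.4 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1(1).* Attention outputs are convex combinations of values. Hence all states, queries, keys and values of $\mathsf{Tf}$ are bounded by $A=(w2^P)^{O(L)}$. Softmax satisfies
$$\|\mathrm{softmax}(s)-\mathrm{softmax}(s')\|_1\le2\|s-s'\|_\infty. \tag{3}$$
So $\mathsf{Tf}$ is a composition of $O(L)$ steps, each a token-wise affine map, a ReLU, or a group of heads, and each $A^{O(1)}$-Lipschitz within distance $1$ of its true input. If every step is performed with error at most $2^{-\lambda}$, the final error is at most $2^{-\lambda}A^{O(L)}$. Some $\lambda=O(L^2(P+\log w))$ makes this at most $2^{-P}$.

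The binary Transformer's embedding contains the bits of the original embedding, rounded to this accuracy. Affine maps and ReLU are local, with weights stored in the circuits to $O(\lambda)$ bits. Heads are simulated in parallel by Lemma 2.3(1), with $m=M^{O(1)}$.

The depth is $O(uL)$ and the width is at most $(BM^u)^{C_0}$ for an absolute integer constant $C_0$. Take $u=C_0t$ and $B=\lfloor n^{1/u}\rfloor+1$. ∎

*Proof of Theorem 2.1(2).* Take $B\ge m$, and let $u$ be least with $B^u>n$. The factor $m^u$ in the width has two sources, and we remove both.

The first is the number of congruences in a test. The congruences found in Lemma B.3 all have the form $\sigma_j\equiv a$. At every stage they amount to one congruence modulo their least common multiple, which is at most $B^{O(u)}\le(nB)^{O(1)}$. With $O(\log(nB))$-bit queries, Lemma B.1 handles this modulus at polylogarithmic cost.

The second is the length of the list in Lemma B.2. After updating $\theta$, replace the list by exact tests for the cells in the cover of $\theta$. These come from Lemma B.3, applied to the vectors $\lfloor c/2^b\rfloor$. Every member of such a cell had weight at least $1$, and the cell was not heavy, so it has at most $12\delta N_\ell$ members. The invariant is preserved. The list now has at most $m^2$ tests, and each round takes $O(u)$ layers.

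Every test now has at most three congruences. The depth is $O(u^2L)$ and the width is at most $(BM)^{C_0}$ for an absolute integer constant $C_0$. Take $B=\max(m,\lfloor n^{1/(C_0t)}\rfloor+1)$, so that $u\le C_0t$. ∎

*Proof of Theorem 2.2.* Store the states of $\mathsf{Tf}$ exactly and apply its token-wise maps locally. In each head, round $\beta q_i$ to a multiple of $2^{-\lambda}$, where $\lambda=O(P+\log w)$. By (3), this changes the output by at most $\eta V/2$, where $V=2^P-1$. Lemma 2.3(2) adds at most $\eta V/2$ more. So each computed vector is a permitted return of the original head. ∎

## C Proofs of the Tradeoff for Decision Lists

### C.1 A Communication Lower Bound

In the problem $\mathsf{LAST}_N$, Alice holds $X\subseteq[N]$ and Bob holds a proper subset $Y$ of $X$. They must find the parity of $\max(X\setminus Y)$. They exchange $d$ alternating messages of $s$ bits each, and the answer must be determined by the messages and the public coins.

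The next proof is the round elimination argument of Miltersen et al. (1998) and Sen and Venkatesh (2008). We include it because our problem has a promise.

**Lemma C.1.** *If $N=2B^d$, every such protocol errs on some input with probability at least $\frac12-d\sqrt{s/B}$.*

*Proof.* For each choice of first speaker, we construct a distribution on which every deterministic protocol has this error. The bound for randomized protocols follows by fixing their coins. For $d=0$, take $Y=\emptyset$ and let $X$ be $\{1\}$ or $\{2\}$ at random.

For $d\ge1$, let $\mu$ be the distribution for $d-1$ messages with the other player speaking first. Split $[N]$ into $B$ blocks of equal even length. Draw independent pairs $(X_h,Y_h)\sim\mu$ for $h\in[B]$ and a uniform index $H\in[B]$. If Alice speaks first, the inputs are, block by block,
$$X=(X_1,\dots,X_B),\qquad Y=(\emptyset,\dots,\emptyset,Y_H,X_{H+1},\dots,X_B).$$
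If Bob speaks first, they are
$$Y=(Y_1,\dots,Y_B),\qquad X=(\text{full},\dots,\text{full},X_H,Y_{H+1},\dots,Y_B).$$
In both cases the promise holds, and the answer is that of $(X_H,Y_H)$. The cases are symmetric, so assume Alice speaks first.

Let $\Gamma$ be her first message. The chain rule and independence give $I(X_H\,;H,X_{>H},\Gamma)\le s/B$.

Given an input from $\mu$, the players use it as $(X_H,Y_H)$. They sample $(H,X_{>H},\Gamma)$ publicly from its marginal distribution. Alice privately samples $X_{<H}$ conditioned on $(H,X_{\ge H},\Gamma)$, choosing arbitrarily if this event is impossible. They then send the remaining $d-1$ messages.

Given $X_H$, the set $Y_H$ is independent of $H$ and of the rest of Alice's input. By Pinsker's inequality, the simulated execution is therefore within total variation distance $\sqrt{s/B}$ of a true one. The induction hypothesis completes the proof. ∎

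### C.2 Proof of Lemma 2.5

Put $U=2^pW\log n/\eta$. Suppose for a contradiction that $U^D\le n^c$, where $c$ is a small constant. Then $D\le\log n\le U$ and $W\le n$.

**Sampling the softmax.** At each rule token $i\le n$, implement each head by $g$ independent *races*. A race draws an independent unit exponential variable $\xi_j$ for every $j\le i$. Its winner is the $j$ that minimizes $\xi_je^{-\beta\langle q_i,k_j\rangle}$, with ties broken by index. The winner has exactly the softmax distribution. The head returns the average value of its $g$ winners. The last token uses exact softmax. Let $\xi$ denote all the race variables.

By Hoeffding's inequality, a coordinate exceeds the tolerance with probability at most $2e^{-g\eta^2/2}$. There are at most $nDW^2$ coordinates. So for some $g=O(\eta^{-2}\log n)$, on each fixed input, this execution is a run with probability at least $19/20$.

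The *record* of a rule token consists of its initial state and, for each of its races, the index of the winner and the winner's state at the start of that layer. A record has $U^{O(1)}$ bits and determines all states of its token. Because of the causal mask, records depend only on the rules and on $\xi$.

**Random rules.** We need sets $I_1,\dots,I_n\subseteq[C\nu]$ of size $3\nu$ with pairwise intersections of size at most $\nu/10$, as in Nisan and Wigderson (1994). Take the graphs of $n$ random functions from $[3\nu]$ to $[2^{50}]$. A given pair violates the bound with probability at most $2^{3\nu}2^{-5\nu}\le n^{-2}$, so such sets exist.

Let $N\le n^{1/4}$ be chosen below. Split $[n]$ into $N$ consecutive intervals of length at least $n/(2N)$. A *random rule* at position $j$ has uniformly random bits on $I_j$ and stars elsewhere. Its label is the parity of the index of the interval that contains $j$.

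For two lists of rules $z,z'$ and a set $T\subseteq[n]$, let $z^T$ be the list that follows $z'$ on $T$ and $z$ elsewhere. Let $\mathrm{rec}_i(T)$ be the record of token $i$ on $z^T$. A pair $\{a,b\}$ *collides* if, for some $i$, the function $\mathrm{rec}_i$ on the four subsets of $\{a,b\}$ depends on both $a$ and $b$. This event is determined by $\xi$, $z$, $z'_a$ and $z'_b$.

**Few pairs collide.** We claim that for every $\xi$, if $z$ and $z'$ are independent lists of independent random rules, then
$$\sum_{a<b}\Pr[\{a,b\}\text{ collides}]\le n\,U^{O(D)}. \tag{4}$$

Fix two lists, and let $n$ Boolean variables choose between them at each position. Every bit of every record is then computed by an AND/OR/NOT circuit of depth $O(D)$ and size $2^{U^{O(1)}}$:

- Each initial state depends on one variable.
- Whether $j$ beats $j'$ in a race at token $i$ depends on three states, so it has a DNF of size $2^{U^{O(1)}}$.
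- Winning is an AND of such comparisons, and each bit of the winner's index or state is an OR of ANDs.
- The next state is a function of $U^{O(1)}$ bits, so it too has a DNF of size $2^{U^{O(1)}}$.

The same bounds hold for the XOR of two bits of a record. If a record depends on two variables, then one of its bits, or the XOR of two of them, depends on both.

Apply (1) with $q=1/n$ and $\lambda=\lceil\log(Zn^2)\rceil$, and take a union bound over these $nU^{O(1)}$ functions. The probability that some restricted record depends on two variables is at most $U^{O(D)}/n$.

Now choose the two lists at random. The free variables are exactly $a$ and $b$ with probability at least $1/(3n^2)$, and these events are disjoint for different pairs. Conditioned on this event, the restricted records are distributed as in the definition of a collision. This proves (4).

**Planting.** Keep $z$ random, and choose $x$ uniformly and independently. Now let $z'_j$ be the rule that agrees with $x$ on $I_j$. The pair $(z_a',z_b')$ takes each value with probability at most $2^{-|I_a\cup I_b|}$. This is at most $2^{\nu/10}\le2n^{1/10}$ times the probability of that value for independent rules. Each collision probability therefore grows by at most this factor.

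Form a set $S$ by choosing one uniform position in each interval. By (4), the expected number of colliding pairs in $S$ is at most
$$(2N/n)^2\cdot2n^{1/10}\cdot nU^{O(D)}\le 8n^{-2/5}U^{O(D)}=o(1),$$
provided $c$ is small. Also, $x$ matches some rule of $z$ with probability at most $n2^{-3\nu}=o(1)$.

Call the choice of $(\xi,z,x,S)$ *good* if no pair in $S$ collides and no rule of $z$ matches. For a good choice and any $T\subseteq S$, the matching rules of $z^T$ are exactly those in $T$.

**From pairs to all subsets.** Fix a good choice. Let $O_i$ be the set of $a\in S$ with $\mathrm{rec}_i(\{a\})\ne\mathrm{rec}_i(\emptyset)$. Since no pair collides, $|O_i|\le1$, and
$$\mathrm{rec}_i(T)=\mathrm{rec}_i(T\cap O_i) \tag{5}$$
holds for every $T\subseteq S$ with $|T|\le2$. We prove (5) for every $T\subseteq S$, by induction on the layers covered by the record.

The initial state of $i$ depends only on whether $i\in T$. If it does depend on this, then $O_i=\{i\}$.

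For the induction step, put $T_0=T\cap O_i$. Consider a race at $i$ in the next layer, and let $j$ be its winner under $T_0$. For any competitor $j'$, put $T'=T_0\cup(T\cap O_{j'})$. We have two facts.

- By induction, $i$ and $j'$ enter this layer in the same states under $T$ as under $T'$.
- Since $|T'|\le2$ and $T'\cap O_i=T_0$, we have $\mathrm{rec}_i(T')=\mathrm{rec}_i(T_0)$. So under $T'$, token $j$ wins and has the same state as under $T_0$.

Taking $j'=j$ shows that $j$ has the same state under $T$ as under $T_0$. For every other $j'$, the tokens $i$, $j$ and $j'$ now have the same states under $T$ as under $T'$, so $j$ beats $j'$ under $T$. Hence the winner and its state are the same under $T$ and $T_0$. This proves (5).

**Transformer to communication.** Fix a layer and the queries of the last token in that layer. Every inner product $\langle q,k\rangle$ is an integer of absolute value at most $W4^p$. For each head and each such integer, list the number of rule tokens with that inner product and the sum of their values. Let $\mathrm{hist}(T)$ be this list on the rules $z^T$. It has $s=U^{O(1)}$ bits. Together with the last token's own state, it determines that token's exact attention outputs.

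By (5), for a good choice, $\mathrm{hist}$ is a sum of terms that each depend on at most one element of $S$. Therefore, whenever $Y\subseteq X\subseteq S$,
$$\mathrm{hist}(X\setminus Y)=\mathrm{hist}(X)-\mathrm{hist}(Y)+\mathrm{hist}(\emptyset). \tag{6}$$

To solve $\mathsf{LAST}_N$, Alice and Bob draw $(\xi,z,x,S)$ publicly and identify $S$ with $[N]$ in order. Both know the initial state of the last token. In each layer, they compute its queries. Alice sends $\mathrm{hist}(X)$ for these queries, Bob sends $\mathrm{hist}(Y)$, and both use (6) to update the state.

For a good choice, they obtain the output of the sampled execution on $(z^{X\setminus Y},x)$. If that execution is a run, its output is the parity of $\max(X\setminus Y)$. The input $(z^{X\setminus Y},x)$ is independent of $\xi$. So for every $X$ and $Y$, the protocol errs with probability at most $1/20+o(1)$.

**Wrapping up.** The protocol has $d=2D$ messages of $s$ bits. Put $B=16d^2s$ and $N=2B^d$. Then $N=U^{O(D)}$, which is at most $n^{1/4}$ when $c$ is small. Lemma C.1 forces error at least $1/4$, a contradiction. ∎

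**Remark C.2.** Suppose the keys and values of each rule token depend only on its own rule and position. Then (6) holds without sampling, and we obtain $D(p+\log W+\log\log n)=\Omega(\log n)$ even for exact softmax. The simulation of Theorem 2.1(1), applied to a single head, has this property. Its depth overhead is therefore optimal among such simulations.

### C.3 Proof of Lemma 2.6

Let $\mathrm{mis}_j$ be the number of coordinates on which $x$ contradicts the pattern $\pi_j$ of rule $j$. It is the inner product of the bit vectors $(x,1-x)$ and $(\mathbf 1[\pi_j=0],\mathbf 1[\pi_j=1])$.

All scores below are integers, and $\beta=\ln(100n)$. The tokens of maximum score therefore carry at least $99\%$ of the attention. Bits are sent as values $\pm V$. Any bit shared by all tokens of maximum score can then be read from the sign of the output, even with tolerance $1/2$.

**One head.** Give rule $j$ the score $j-(n+1)\mathrm{mis}_j$, and give the last token score $0$ and label $0$. The unique maximum is at the last matching rule, or at the last token if no rule matches. The value carries the label.

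**Several layers.** Let $b=\lfloor\frac12\log W\rfloor$. In what follows, cap the digit lengths $b$ and $p$ at $\nu$. Write positions in binary, padded to a length divisible by $b+p$. The last token maintains a prefix $y$ of the position of the last matching rule.

In each round, use one head for every $y'\in\{0,1\}^b$. Let $e_j$ be $\mathrm{mis}_j$ plus the Hamming distance between $yy'$ and the corresponding prefix of $j$. Let $a_j\in[0,2^p)$ be the number formed by the next $p$ bits of $j$. Give rule $j$ the score
$$2a_j+1-2^{p+1}e_j,$$
and give the last token score $0$. This is an inner product of $p$-bit vectors of dimension $O(\log n)$, and it is positive exactly when $e_j=0$. The value carries a flag marking rule tokens, the bits of $a_j$, and the label.

Each head reveals whether some matching rule has prefix $yy'$ and, if so, the largest $a_j$ among those rules. If no head succeeds in the first round, the output is $0$. Otherwise the last token selects the largest successful $y'$ and extends $y$ by $b+p$ bits. This update has a constant-depth circuit with $O(2^b\log n)\le W$ gates, so ordinary MLP layers suffice.

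After $O(1+\log n/(p+\log W))$ rounds the position is complete. In the final round the selected head has a unique winner, and it supplies the label. ∎
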